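# A Single Correlation Decides the Linearization of Randomly Initialized Learning Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many large learning systems, wide neural networks among them, train as if they were linear in their parameters. Shem-Ur, Cohen, Orly and Oz characterized this behavior by the decay of an infinite two-parameter family of derivative correlations at initialization. We prove that under random initialization this family collapses to one scalar. Suppose that the initial parameters have a regular density and that the derivatives of the model $f$ are locally bounded in Frobenius norm, as holds for smooth wide networks. Then the system linearizes if and only if $\nabla^2f(\nabla f,\nabla f)\to0$ in probability at initialization, for each input separately. This is also equivalent to a vanishing Hessian norm and, for standard Gaussian weights, to concentration of the initial tangent kernel. One further correlation determines the rate of linearization. The proofs combine a dimension-free change of measure with a maximum principle for the infinity Laplacian.

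## 1 Introduction

A large learning system is a nonlinear dynamical system in very many variables, yet its training can become simple as its size grows. The main example is the neural tangent kernel (NTK) limit, in which a wide network follows its first-order expansion around the initial parameters (Jacot et al., 2018; Lee et al., 2019). Later work extended this limit to general architectures (Yang, 2020; Yang and Littwin, 2021) and to classification (Plenk et al., 2026), and described its finite-width corrections (Dyer and Gur-Ari, 2020; Huang and Yau, 2020).

A more basic question is which property of a system makes it linearize. Chizat et al. (2019) showed that a large external scale suffices, and Boix-Adserà and Littwin (2023) found how large it must be in the worst case. Liu et al. (2020) showed that it suffices for the Hessian to have small spectral norm throughout a ball.

The closest work to ours is Shem-Ur et al. (2024), which gives a condition that is also necessary. It introduces tensors $\mathfrak C^{D,d}$, obtained by contracting the derivative of order $D+d$ with $d$ gradients. Its Theorem 3.1 states that, for analytic systems and small learning rates, the bounds

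$$\mathfrak C^{0,d}=O(1/m)\quad(d\ge2),\qquad \mathfrak C^{D,d}=O(1/\sqrt m)\quad(D,d\ge1)\tag{1}$$

hold exactly when, at each fixed training step, the outputs are within $O(1/m)$ of the linear model and every derivative has moved by $O(1/\sqrt m)$.

Both sides of this equivalence consist of infinitely many conditions. At a deterministic initial point this is unavoidable, as $w+w^k$ at $w=0$ shows. We prove that a random initial point removes almost all of them.

### 1.1 Our Contributions

1. We show that the single scalar $\mathfrak C^{0,2}(x,x,x)$ decides linearization. Its decay forces the decay of all the other correlations, for all combinations of inputs (Theorem 3.1).
2. We reduce the other side of the equivalence as well. Linearity of one output after one step forces linearity along every run of bounded total learning rate, and freezes all derivatives (Theorem 3.1).
3. We show that $\mathfrak C^{0,2}$ and $\mathfrak C^{1,1}$ alone determine the rate (Theorem 3.2). Both are needed, and (1) is strictly stronger than linearization of the outputs at rate $1/m$ (Section 3.3.3).
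4. We deduce that linearizing systems with Gaussian weights are Gaussian processes in the limit, under moment bounds. For multilinear models a fourth moment decides linearization (Section 4.1).

We assume neither analyticity, nor convexity of the cost, nor a small learning rate. We do make two assumptions that Shem-Ur et al. do not: a regular initial density, and Frobenius bounds in place of subordinate-norm bounds. Wide networks satisfy both (Section 4.2), and the collapse fails if either is removed (Section 3.3.3).

## 2 Tensor Fields at a Random Initialization

All objects depend on a limiting parameter $n\to\infty$, which we usually suppress. The dimension $N=N(n)$ is arbitrary. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the subordinate norm, that is, the supremum of a tensor over unit vectors.

**Assumption 2.1 (Regular Initialization).** The initial point $w_0\in\mathbb R^N$ has law $\mu=e^{-U}dw$, where $U\in C^2$ and $\nabla^2U\preceq\kappa I$ for a constant $\kappa$ independent of $n$.

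The coordinates need not be independent. Any law convolved with $\mathcal N(0,I/\kappa)$ qualifies, since $\nabla^2U$ is then $\kappa I$ minus a positive multiple of a conditional covariance. Assumption 2.1 is in force throughout. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and limits of random variables are in probability.

**Definition 2.1 (Tame and Null Fields).** A sequence of smooth tensor fields $\Phi$ on $\mathbb R^N$ is *tame* if, for every $k\ge0$ and $R>0$,

$$\sup_{|w-w_0|\le R}|\nabla^k\Phi(w)|=O_P(1).$$

It is *null* if it is tame and $|\Phi(w_0)|\to0$.

Tameness is preserved by sums, by derivatives, and by products in which indices of one factor may be contracted with indices of the other. Such a product is null if one factor is null.

For rates we use a localized moment version of the stochastic big-$O$ notation. Let $A^R$ denote the closed $R$-neighborhood of a set $A$.

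**Definition 2.2 (Local Asymptotic Bound).** A function $Z$ of $w_0$ satisfies $Z=O_*(\rho)$ if, for all $1\le p<\infty$ and $R,\delta>0$, there are compact sets $A=A_n$ with

$$\mu(A)\ge1-\delta,\qquad\|1_{A^R}Z\|_p=O(\rho(n)).$$

For a family of functions, the bound is *uniform* if the sets and constants are common to the family.

A bound $O(\rho)$ in every $L^p$ implies $O_*(\rho)$, which in turn implies $O_P(\rho)$.

### 2.1 Properties

We call $T(w)=w+u(w)$ a *short step* if $u$ is smooth and compactly supported, with $|u|\le1$ and $|\nabla u|\le1/2$.

**Lemma 2.1 (Short Steps Preserve Typicality).** If $T$ is a composition of $M$ short steps, then for all Borel $\phi$ and $p\ge1$,

$$\|\phi\circ T\|_p\le e^{\kappa+1}\|\phi\|_{2^Mp}.$$

**Lemma 2.2 (Differentiating Asymptotic Bounds).**

- (a) If $\Phi$ is null, so is $\nabla\Phi$.
- (b) If a tame scalar field satisfies $\phi=O_*(\rho)$, then $|\nabla\phi|^2=O_*(\rho)$.
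- (c) A null scalar field is $O_*(\rho)$ for some sequence $\rho\to0$.

**Lemma 2.3 (Maximum Principle in Probability).** Let $\zeta\ge0$ be a tame scalar field, and let $Y,W$ be tame vector fields with $|Y|\le1$ and $|W|\le2\sqrt\zeta$. Suppose that, for some null scalar field $\varepsilon$,

$$\mathcal A\zeta:=\nabla^2\zeta(Y,Y)+\langle W,\nabla\zeta\rangle\ge2\zeta^2-|\varepsilon|\quad\text{on }\mathbb R^N.$$

Then $\zeta$ is null.

**Explanation.** In high dimension a null field can be large somewhere in every typical ball, so the ordinary maximum principle does not apply. By Lemma 2.1, however, the field is still small at the points reached by finitely many short steps. We run the maximum principle on these points only. The proofs are in Appendix A.

## 3 Low-Order Correlations and Linearization

### 3.1 Notations for Supervised Learning

Let $F(\theta)$ be a hypothesis function with learning rate $\eta$. We absorb $\eta$ by setting $w=\theta/\sqrt\eta$ and $f_x(w)=F(\sqrt\eta\,w)(x)$. The index $x$ ranges over a set independent of $n$. For vector outputs it also specifies the output coordinate. The system is *tame* if every $f_x$ is tame. Put

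$$X_x=\nabla f_x,\qquad H_x=\nabla^2f_x,\qquad g_x=X_x(w_0),\qquad\Theta_0(x,y)=\langle g_x,g_y\rangle.$$

Let $S$ be a finite set of training and test inputs, and write $f_S=(f_x)_{x\in S}$. A *run of budget $B$* is a finite sequence of $C^1$ costs $\mathcal C_s:\mathbb R^S\to\mathbb R$ such that

$$\sum_s\lambda_s\le B,\qquad\lambda_s=|\nabla\mathcal C_s(0)|+\operatorname{Lip}(\nabla\mathcal C_s).$$

It generates the true and the linear dynamics

$$w_{s+1}=w_s-\nabla(\mathcal C_s\circ f_S)(w_s),\qquad f^{\rm lin}_{s+1}=f^{\rm lin}_s-\Theta_0\nabla\mathcal C_s(f^{\rm lin}_s),\qquad f_0^{\rm lin}=f_S(w_0).$$

This covers single-input SGD, minibatches and learning-rate schedules, for instance with the square or cross-entropy loss. Taking suprema over all runs of budget $B$ and all their steps, define

$$\mathcal E(S,B)=\min\{1,\ \sup|f_S(w_s)-f_s^{\rm lin}|\},$$

$$\mathcal D_k(S,B)=\min\{1,\ \sup\max_{x\in S}\|\nabla^kf_x(w_s)-\nabla^kf_x(w_0)\|\}.$$

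These are functions of $w_0$, so bounds on them allow the run to be chosen after the initialization is seen.

One step with prescribed residuals $b\in\mathbb R^S$ has endpoint and error

$$P_b=w_0+\sum_{y\in S}b_yg_y,\qquad e_x(b)=f_x(P_b)-f_x(w_0)-(\Theta_0b)_x.$$

### 3.2 The Derivative Correlations

**Definition 3.1 (Shem-Ur et al., 2024).** For $D\ge0$ and $d\ge1$,

$$\mathfrak C^{D,d}(x_0,\dots,x_d)=\frac1{D!\,d!}\nabla^{D+d}f_{x_0}(w_0)(g_{x_1},\dots,g_{x_d},\cdot,\dots,\cdot).$$

The correlation $\mathfrak C^{0,1}$ is the kernel. The next two, $\mathfrak C^{1,1}$ and $2\mathfrak C^{0,2}$, are the values at $w_0$ of the fields

$$V_{xy}=H_xX_y,\qquad C_{xyz}=H_x(X_y,X_z).$$

The diagonal entry $C_{xxx}$ is the infinity Laplacian of $f_x$ in parameter space.

### 3.3 Equivalence of Linearity and One Weak Correlation

#### 3.3.1 Our Main Theorems

**Theorem 3.1 (One Correlation Decides Linearization).** For a tame system the following are equivalent.

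1. *One weak correlation:* $\mathfrak C^{0,2}(x,x,x)\to0$ for every $x$.
2. *Vanishing Hessian:* $\|H_x(w_0)\|\to0$ for every $x$.
3. *All correlations weak:* $\|\mathfrak C^{D,d}(x_0,\dots,x_d)\|\to0$ for every $(D,d)\ne(0,1)$ and all inputs.
4. *One-step linearity:* for every $x$ and every label $\hat y\in\mathbb R$, one step on the cost $\frac12(f_x-\hat y)^2$ gives $f_x(w_1)-f^{\rm lin}_{1,x}\to0$.
5. *Full linearity:* $\mathcal E(S,B)\to0$ and $\mathcal D_k(S,B)\to0$ for all finite $S$, all $B$ and all $k\ge1$.

All five follow from:

6. *Kernel concentration:* for every $x$ there are deterministic numbers $c_n(x)$ with $\Theta_0(x,x)-c_n(x)\to0$.

They are equivalent to 6 if $\mu$ satisfies a Poincaré inequality with a constant independent of $n$, as $\mathcal N(0,I)$ does.

The second theorem gives the rate.

**Theorem 3.2 (Two Correlations Decide the Rate).** Consider a tame system, a finite set $S$ and a sequence $m=m(n)\to\infty$. The following are equivalent.

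1. $\mathfrak C^{0,2}(x,y,z)=O_*(1/m)$ and $|\mathfrak C^{1,1}(x,y)|=O_*(1/\sqrt m)$ for all $x,y,z\in S$.
2. $e_x(b)/|b|^2=O_*(1/m)$ uniformly in $0<|b|\le1$, for all $x\in S$.

They imply that, for every $B$,

$$\mathcal E(S,B)=O_*(1/m),\qquad\mathcal D_1(S,B)=O_*(1/\sqrt m).\tag{2}$$

Conversely, the output bound $\mathcal E(S,1)=O_*(1/m)$ alone implies 1 and 2 with $m^{1-\epsilon}$ in place of $m$, for every $\epsilon\in(0,1)$. This last implication is false for $\epsilon=0$.

**Explanation.** Lemma 2.2 allows us to differentiate the relation $C_{xxx}\approx0$. This produces a differential inequality for $|V_{xx}|^2$, and Lemma 2.3 gives $V_{xx}\approx0$. The Hessian then obeys $H'\approx-H^2$ along the gradient line. A nonzero eigenvalue would blow up in finite time, forward or backward, so the Hessian must vanish.

For the rate, we compare each point $P_b$ with the endpoint of a gradient flow. The flow is a composition of short steps, so the two bounds at initialization carry over to the region explored by training. The proofs are in Appendices B and C.

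#### 3.3.2 Relation to Related Results

Theorem 3.2 obtains the output rate of Shem-Ur et al. (2024) from only the first member of each family in (1). Those authors also raise the possibility that a system behaves linearly while its derivatives change substantially. Theorem 3.1 excludes this under our assumptions.

Liu et al. (2020) require a small Hessian on a ball. Theorem 3.1 shows that smallness at the initial point is enough, and that it is also necessary. They further record the classical fact that a function whose gradient has exactly constant norm is affine. The implication from 6 to 2 is a dimension-free version of this fact in probability.

Convergence of the initial kernel and its constancy during training are usually proved separately, as in Yang (2020) and Yang and Littwin (2021). For tame systems, the first implies the second.

Our tools adapt several earlier ideas:

- Lemma 2.1 is an elementary form of the nonlinear change of Gaussian measure studied by Ramer (1974) and Cruzeiro (1983). Clerico et al. (2022) follow densities along gradient descent to prove generalization bounds.
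- The differential inequality in Appendix C.1 follows the maximum-principle calculations of Evans (1993) for exact smooth solutions of Aronsson's (1968) equation.
- The barrier in Lemma 2.3 is of the type introduced by Keller (1957) and Osserman (1957).

Within a fixed Wiener chaos, the equivalence of conditions 2 and 6 with asymptotic normality is known (Nualart and Ortiz-Latorre, 2008; Nourdin et al., 2009).

#### 3.3.3 Sharpness of the Theorems

The initialization below is standard Gaussian unless stated otherwise. In the first three examples $N=2$ and $f(w)=n\psi(w/n)$, where $\psi$ is a fixed smooth function with $\psi(0)=0$. These systems are tame, and only the form of $\psi$ near $0$ matters.

*The bound on $\mathfrak C^{0,2}$ is needed.* Take $\psi(u)=u_1+u_1^2$. Then $|\mathfrak C^{1,1}|^2$ has order $n^{-2}$, but $e(b)\sim b^2/n$.

*The bound on $\mathfrak C^{1,1}$ is needed.* Let $\psi$ be the polar angle about $(-1,0)$. Then $\mathfrak C^{0,2}=0$ on every fixed ball for large $n$, but $e(b)\sim-b^3/(3n^2)$. Thus one correlation decides whether a system linearizes, but not how fast.

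*The full family (1) is not needed.* Let $\psi(u)=|u+(1,0)|-1$. On every fixed ball, $V$ and $C$ vanish for large $n$, so (2) holds for every $m$. However, $\mathfrak C^{2,1}=-H^2/2$ has order $n^{-2}$, which violates (1) for $m=n^6$.

*The loss $\epsilon$ is needed.* Let $N=1$ and $f(w)=w+e^{-n}\sin(nw)$. Lemma B.2 gives $\mathcal E=O_*(ne^{-n})$, whereas $\mathfrak C^{0,2}$ has order $n^2e^{-n}$.

*Assumption 2.1 is needed.* Fix $k\ge3$. Let $f(w)=w+w^k$ and $w_0\sim\mathcal N(0,1/\kappa_n)$, with $\kappa_n\to\infty$. All correlations with $2\le D+d<k$ tend to zero, but $e(b)\to b^k$.

*Frobenius bounds are needed.* Let $N=n$ and

$$\phi(w)=\frac1{\sqrt n\log n}\sum_{i=1}^n\sin(w_i\log n).$$

Then $\phi(w_0)\to0$ and $|\nabla\phi(w_0)|^2\to1/2$, while $\|\nabla^j\phi\|\le(\log n)^{j-1}/\sqrt n$ everywhere for $j\ge2$. Hence $f=\phi+\phi^k$ satisfies Definition 2.1 with subordinate norms. Its correlations with $2\le D+d<k$ tend to zero, but $e(b)\to(b/2)^k$.

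## 4 Properties of Linearizing Systems

### 4.1 Application: Gaussian Behavior at Initialization

Wide networks have both a Gaussian process limit and an NTK limit. For tame systems with bounded moments, the second forces the first.

**Corollary 4.1 (Linearization and Gaussianity).** Let $w_0\sim\mathcal N(0,I)$.

- (a) Suppose that a tame system satisfies the conditions of Theorem 3.1, and that $\mathbb E(f_x^4+|X_x|^4+\|H_x\|^5)=O(1)$ for every $x$. Then every subsequential limit law of $f_S(w_0)$ is Gaussian.
- (b) Suppose that each $f_x$ has bounded variance and is a homogeneous multilinear polynomial of fixed degree $q\ge2$, or more generally lies in the $q$-th Wiener chaos. Then the system is tame. It linearizes if and only if $\mathbb Ef_x^4-3(\mathbb Ef_x^2)^2\to0$ for every $x$.

**Explanation.** Condition 2 is the input needed by Chatterjee's (2009) second-order Poincaré inequality, a tool applied to particular networks by Bordino et al. (2023). Condition 6 is the input needed by the fourth moment theorem. The details are in Appendix D.

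### 4.2 Example: Wide Neural Networks

Consider a computation with a fixed number of nodes in $\mathbb R^n$. Each node has one of the following forms, where $\alpha,\alpha^1,\dots,\alpha^k$ are earlier nodes.

1. $cWx$, where $x$ is a fixed vector, $0<c=c(n)\le1$, and $W$ has entries $\mathcal N(0,c^{-2})$.
2. $W\alpha/\sqrt n$ or $W^\top\alpha/\sqrt n$, where $W\in\mathbb R^{n\times n}$ has entries $\mathcal N(0,1)$.
3. $(\phi_i(\alpha_i^1,\dots,\alpha_i^k))_{i\le n}$, where the $\phi_i$ are smooth, and $\phi_i(0)$ and the derivatives of each positive order are bounded uniformly in $i$ and $n$.

All parameters are independent, and a matrix may be used several times. The output is $f_x=\langle v,\alpha\rangle/\sqrt n$, where the parameter $v\sim\mathcal N(0,I_n)$ occurs in no node. The choice $c=1$ gives the NTK parameterization. The choice $c=n^{-1/2}$ gives the standard parameterization with $\eta=1/n$.

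**Proposition 4.2 (Wide Networks).** Every such system is tame and satisfies $\mathfrak C^{0,2}(x,x,x)\to0$. It therefore has properties 1–5 of Theorem 3.1.

Linearization is already known for the standard architectures. The proposition shows that our hypotheses include smooth wide networks, and that one second-moment estimate replaces the analysis of the whole hierarchy. It also covers neuron-dependent activations, an example suggested by Shem-Ur et al., for which the kernel need not converge.

## 5 Discussion and Outlook

At a single point, the derivative correlations are largely independent of one another. At a typical point of a regular distribution they are tied together, because a relation that holds with high probability can be differentiated and transported. As a result, linearization is decided by one number per input, computable from one gradient and one Hessian-vector product.

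It would be interesting to extend this principle to nonsmooth activations, and to budgets that grow with $n$. Appendix E lists the limits of the present results.

## Appendix A: Proofs for Section 2

**Conventions.** Given $R$, $\delta$ and finitely many tame fields, there are compact sets $A$ with $\mu(A)\ge1-\delta$ such that the fields are bounded on $A^R$ by a constant $K\ge1$ independent of $n$. We may shrink $A$ finitely many times to impose further bounds, at an arbitrarily small cost in measure.

A *cutoff for $A^R$* is a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $A^R$, is supported in $A^{R+2}$, and has $|\nabla\chi|\le1$. One is obtained by mollifying a truncated distance function. If $|Y|,|\nabla Y|\le K$ on $A^{R+2}$, then $|\nabla(\chi Y)|\le2K$. Hence $w+h\chi Y$ is a short step for $|h|\le1/(4K)$.

**Proof of Lemma 2.1.** A short step $T(w)=w+u(w)$ is a diffeomorphism. Put

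$$J_u=\det(I+\nabla u)\,e^{U-U\circ T},\qquad\nabla^*u=\langle\nabla U,u\rangle-\operatorname{div}u.$$

The change of variables formula gives $\mathbb E[J_u\,\phi\circ T]=\mathbb E\phi$.

Since $|\operatorname{tr}((\nabla u)^k)|\le|\nabla u|^k\le2^{-k}$ for $k\ge2$, the series for the logarithm gives $\log\det(I+\nabla u)\ge\operatorname{div}u-1/2$. Assumption 2.1 gives $U\circ T-U\le\langle\nabla U,u\rangle+\kappa/2$. The same bounds hold for $-u$, so

$$J_{\pm u}\ge\exp\big(\mp\nabla^*u-(\kappa+1)/2\big).$$

Thus $J_uJ_{-u}\ge e^{-\kappa-1}$, and $\mathbb EJ_u^{-1}\le e^{\kappa+1}\mathbb EJ_{-u}=e^{\kappa+1}$. By Cauchy–Schwarz,

$$\mathbb E|\phi\circ T|^p\le\big(\mathbb E[J_u|\phi\circ T|^{2p}]\big)^{1/2}(\mathbb EJ_u^{-1})^{1/2}\le e^{(\kappa+1)/2}\|\phi\|_{2p}^p.$$

Iterating with exponents $p,2p,4p,\dots$ proves the lemma. ∎

**Proof of Lemma 2.2.** (a) For compactly supported $u$, integration by parts gives $\mathbb E[\phi\,\nabla^*u]=\mathbb E\langle\nabla\phi,u\rangle$. Applying this twice gives

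$$\mathbb E(\nabla^*u)^2=\mathbb E\big[\operatorname{tr}((\nabla u)^2)+\nabla^2U(u,u)\big]\le\mathbb E\big[|\nabla u|^2+\kappa|u|^2\big].$$

Bound $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ by $K$ on $A^2$, and let $\chi$ be a cutoff for $A$. Summing over the components of $\Phi$,

$$\mathbb E[\chi|\nabla\Phi|^2]=\sum_i\mathbb E[\Phi_i\nabla^*(\chi\nabla\Phi_i)]\le K\sqrt{4+\kappa}\,\big\|1_{A^2}|\Phi|\big\|_2.$$

The right side tends to zero by bounded convergence, and $\delta$ is arbitrary.

(b) Bound $\nabla\phi$ and $\nabla^2\phi$ by $K$ on $A^{R+2}$. Let $\chi$ be a cutoff for $A^R$, and put $T(w)=w+h\chi\nabla\phi$ with $h=1/(4K)$. The map $T$ sends $A^R$ into $A^{R+1}$. On $A^R$, Taylor's formula gives $\frac h2|\nabla\phi|^2\le\phi\circ T-\phi$. By Lemma 2.1, $\|1_{A^R}|\nabla\phi|^2\|_p$ is at most a constant times $\|1_{A^{R+1}}\phi\|_{2p}$. This is $O(\rho)$ for a suitable $A$.

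(c) For each integer $j\ge1$, choose $A$ with $\mu(A)\ge1-1/j$ and with $\phi$ bounded on $A^j$. Then $\epsilon_j(n)=\|1_{A^j}\phi\|_j$ tends to zero. Take $\rho(n)=1/n+\sum_j2^{-j}\min\{1,\epsilon_j(n)\}$. ∎

**Proof of Lemma 2.3.** Fix $\tau,\delta>0$ and put $R=16/\sqrt\tau$. Choose $A$ so that $\zeta,Y,W,\varepsilon$ and their first three derivatives are bounded by $K$ on $A^{R+2}$.

*The barrier.* For $w_0\in A$ and $|w-w_0|<R$, put

$$\beta(w)=\frac{256R^2}{(R^2-|w-w_0|^2)^2},\qquad\Psi=\zeta-\beta.$$

Then $\beta\ge\beta(w_0)=\tau$. Differentiation gives $|\nabla\beta|\le\beta^{3/2}/4$ and $\|\nabla^2\beta\|\le\beta^2/8$. On the set $\Omega=\{\Psi\ge0\}$ we therefore have $\mathcal A\beta\le\zeta^2/8+\zeta^2/2$, and so

$$\mathcal A\Psi\ge\tau^2-|\varepsilon|\quad\text{on }\Omega.$$

Also $\beta\le K$ on $\Omega$, so $\Omega$ lies at distance at least $8/\sqrt K$ from the boundary sphere. Within distance $4/\sqrt K$ of $\Omega$, the subordinate norms of the first three derivatives of $\Psi$ are thus bounded in terms of $K$ and $\tau$.

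*One step of ascent.* Let $\chi$ be a cutoff for $A^R$, and put

$$T_\pm(w)=w+\chi\,(\pm hY+h^2W/2).$$

For small $h$ these are short steps, and they do not depend on $w_0$. On $\Omega$, Taylor's formula gives

$$\tfrac12\big(\Psi\circ T_++\Psi\circ T_-\big)=\Psi+\tfrac{h^2}2\mathcal A\Psi+O(h^3).$$

Fix $h=h(K,\tau)$ so small that the remainder is at most $h^2\tau^2/8$. If $w\in\Omega$ and $|\varepsilon(w)|\le\tau^2/2$, then one of the two steps raises $\Psi$ by at least $h^2\tau^2/8$. In particular, that step stays in $\Omega$.

*Iteration.* Fix an integer $M>8K/(h^2\tau^2)$. The function $1_{A^R}|\varepsilon|$ tends to zero in every $L^p$. By Lemma 2.1 and a union bound, with probability tending to one it is at most $\tau^2/2$ at every point reached from $w_0$ by at most $M$ of the maps $T_\pm$.

On this event, suppose that $w_0\in A$ and $\zeta(w_0)\ge\tau$. Then $w_0\in\Omega$, and $M$ steps of ascent reach a point of $A^R$ with $\zeta\ge\Psi>K$, which is impossible. Hence $\limsup\mathbb P(\zeta(w_0)\ge\tau)\le\delta$. ∎

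## Appendix B: Proof of Theorem 3.2

All inputs in this appendix belong to $S$. Put $\rho=1/m$ and

$$\nu^2=\sum_{x,y}|V_{xy}|^2,\qquad\gamma=\sum_{x,y,z}\big(|C_{xyz}|+|\nabla C_{xyz}|^2\big),\qquad\Delta_x(b)=X_x(P_b)-g_x.$$

Pointwise estimates are for $w_0\in A^R$ and for $b$ in a fixed ball. We first bound the $g_x$ on $A^R$, which confines $P_b$ to a fixed neighborhood of $A$. We then bound the derivatives of the $f_x$ on that neighborhood. The constant $K$ may increase from line to line, but does not depend on $n$, $w_0$ or $b$.

Write $\partial_y=\partial/\partial b_y$, and evaluate all fields at $P_b$. Since $g_y=X_y-\Delta_y$,

$$\partial_ye_x=\langle\Delta_x,g_y\rangle,\qquad\partial_y\Delta_x=H_xg_y=V_{xy}-H_x\Delta_y,\tag{3}$$

$$\partial_y\partial_ze_x=C_{xyz}-\langle V_{xy},\Delta_z\rangle-\langle V_{xz},\Delta_y\rangle+H_x(\Delta_y,\Delta_z).\tag{4}$$

Differentiating $C_{xyz}$ gives $\nabla^3f_x(X_y,X_z,\cdot)=\nabla C_{xyz}-H_yV_{xz}-H_zV_{xy}$. We also have $\partial_y\partial_z\Delta_x=\nabla^3f_x(g_y,g_z,\cdot)$ and $\partial_zV_{xy}=\nabla^3f_x(X_y,g_z,\cdot)+H_xH_yg_z$. Consequently,

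$$|\partial_y\partial_z\Delta_x|+|\partial_zV_{xy}|\le K(\sqrt\gamma+\nu+|\Delta|).\tag{5}$$

### B.1 From the Initial Point to the Gradient Span

**Lemma B.1.** Suppose that $\nu^2=O_*(\rho)$, and let $\phi=O_*(\rho)$ be a tame scalar field. Then for every $B$, we have $\phi(P_b)=O_*(\rho)$ uniformly in $|b|\le B$. Moreover, if $\nu^2$ and a field $\Phi$ are null, then $\sup_{|b|\le B}|\Phi(P_b)|\to0$.

**Proof.** Fix $p,R,\delta$. Put $Y=\sum_yb_yX_y$ and $\psi=|\phi|+|\nabla\phi|^2+\nu^2$. Lemma 2.2(b) gives $\psi=O_*(\rho)$. Choose $A$ in three stages, simultaneously for all $|b|\le B$:

1. Arrange $|Y|\le K_0$ on $A^R$, and put $R'=R+K_0+2$.
2. Bound $Y,\nabla Y,\phi,\nabla^2\phi$ by $K$ on $A^{R'+2}$, and put $M=\lceil6K\rceil$.
3. Arrange $\|\tilde\psi\|_{2^Mp}=O(\rho)$, where $\tilde\psi=1_{A^{R'}}\psi$.

Let $\chi$ be a cutoff for $A^{R'}$, and let $\varphi_t$ be the flow of $\chi Y$. Gronwall's inequality gives $|\nabla\varphi_t-I|\le e^{2Kt}-1$. Hence $\varphi_t$ is a short step for $0\le t\le1/M$. By Lemma 2.1, $\|\tilde\psi\circ\varphi_t\|_p=O(\rho)$ uniformly in $t\in[0,1]$ and in $b$. The same bound holds for $L=\int_0^1\tilde\psi\circ\varphi_t\,dt$.

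Let $w_0\in A^R$. While $\varphi_t(w_0)$ stays in the ball of radius $K_0+2$ about $w_0$, its acceleration is $\sum_{x,y}b_xb_yV_{xy}$, of norm at most $B^2\nu$. During that time,

$$|\varphi_t(w_0)-P_{tb}|\le B^2\sqrt L.$$

If $B^2\sqrt L\le1$, the curve cannot leave the ball by time $1$. Taylor's formula at $\varphi_1(w_0)$ then gives

$$|\phi(P_b)|\le\tilde\psi(\varphi_1(w_0))+(K+1)B^4L.$$

If $B^2\sqrt L>1$, the same inequality holds because $|\phi(P_b)|\le K$. This proves the first claim.

For the second claim, apply the first to $|\Phi|^2$, using Lemma 2.2(c). This gives convergence for each $b$. The map $b\mapsto\Phi(P_b)$ has Lipschitz constant $O_P(1)$ on $|b|\le B$, so a finite net gives uniformity. ∎

### B.2 From the Gradient Span to Training

Define

$$Z(B')=\sup_{|b|\le B'}\max_{x,y}\big(|\Delta_x|^2+|\partial_y\Delta_x|^2+|\partial_ye_x|\big).$$

**Lemma B.2.** Given $B,R,\delta$, there are sets $A$ with $\mu(A)\ge1-\delta$ and constants $B',K$ such that, on $A^R$,

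$$\mathcal E(S,B)+\mathcal D_1(S,B)^2\le KZ(B').$$

If in addition $Z(B')\le1/K$, then every iterate of every run of budget $B$ lies within $K\sqrt{Z(B')}$ of $\{P_b:|b|\le B'\}$.

**Proof.** The linear dynamics satisfies $1+|f^{\rm lin}_s|\le(1+|f_S(w_0)|)e^{B\|\Theta_0\|}\le K_0$ on $A^R$, for a suitable $A$. Put $B'=(K_0+1)B$ and $Z=Z(B')$. Since $\mathcal E,\mathcal D_1\le1$, we may assume that $Z$ is below any fixed constant. Set

$$a_s=-\nabla\mathcal C_s(f_S(w_s)),\qquad b_s=\sum_{j<s}a_j,\qquad\xi_s=w_s-P_{b_s}.$$

Then $\xi_0=0$ and $\xi_{j+1}-\xi_j=\sum_ya_{j,y}(X_y(w_j)-g_y)$.

Assume inductively that $|\xi_j|\le1$ and $|f_S(w_j)-f_j^{\rm lin}|\le1$ for $j<s$. Then $\sum_{j<s}|a_j|\le B'$, and

$$|X_y(w_j)-g_y|\le\sqrt Z+K|\xi_j|.\tag{6}$$

The discrete Gronwall inequality gives $|\xi_j|\le K\sqrt Z\le1$ for $j\le s$. Next, Taylor's formula and (3) give

$$\langle X_y(w_j)-g_y,g_x\rangle=\partial_xe_y(b_j)+\langle\partial_x\Delta_y(b_j),\xi_j\rangle+O(K|\xi_j|^2)=O(KZ).$$

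Summing over the steps yields $|\langle\xi_j,g_x\rangle|\le KZ$ for $j\le s$. Since also $|e_x(b_j)|\le KZ$,

$$f_x(w_j)=f_x(P_{b_j})+\langle g_x+\Delta_x(b_j),\xi_j\rangle+O(K|\xi_j|^2)=f_x(w_0)+(\Theta_0b_j)_x+O(KZ).$$

Subtracting the linear dynamics, we obtain

$$|f_S(w_j)-f_j^{\rm lin}|\le KZ+\|\Theta_0\|\sum_{i<j}\lambda_i|f_S(w_i)-f_i^{\rm lin}|\qquad(j\le s).$$

Gronwall's inequality bounds the left side by $KZ\le1$. No constant depends on $s$ or on the run, so the induction closes. The bound on $\mathcal D_1$ follows from (6). ∎

### B.3 First Direction

Assume condition 1. By Lemmas 2.2(b) and B.1, $\gamma(P_b)$ and $\nu^2(P_b)$ are $O_*(\rho)$, uniformly for $b$ in any fixed ball. Applying Gronwall's inequality to (3) along a ray gives $|\Delta(b)|\le K\int_0^1\nu(P_{tb})\,dt$. Therefore

$$\omega(b):=\gamma(P_b)+\nu^2(P_b)+|\Delta(b)|^2=O_*(\rho)$$

uniformly on that ball. By (3), (4) and (5),

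$$|\Delta_x|^2+|\partial_y\Delta_x|^2+|\partial_y\partial_z\Delta_x|^2+|\partial_y\partial_ze_x|\le K\omega.\tag{7}$$

Both $e_x$ and its gradient vanish at $b=0$, so $|e_x(b)|\le K|b|^2\int_0^1\omega(tb)\,dt$. This gives condition 2.

For (2), let $\mathcal B\subset\mathbb R^S$ be the ball of radius $B'$, and let $p>|S|$. Morrey's inequality states that

$$\sup_{\mathcal B}|\Xi-\Xi(0)|\le c\|\nabla\Xi\|_{L^p(\mathcal B)},\qquad\sup_{\mathcal B}|\Xi|\le c\big(\|\Xi\|_{L^p(\mathcal B)}+\|\nabla\Xi\|_{L^p(\mathcal B)}\big).$$

It holds for vector-valued $\Xi$ with the same constant, by testing against unit vectors. Apply it to $\partial_ye_x$ with exponent $p$, and to $\Delta_x$ and $\partial_y\Delta_x$ with exponent $2p$. By (7), $Z(B')\le K\|\omega\|_{L^p(\mathcal B)}$. Fubini's theorem gives $Z(B')=O_*(\rho)$ for every $B'$, and Lemma B.2 gives (2).

### B.4 Second Direction

Assume condition 2. As $t\to0$, we have $e_x(tb)/t^2\to\frac12\sum_{y,z}b_yb_zC_{xyz}(w_0)$. Fatou's lemma and polarization give $C_{xyz}=O_*(\rho)$. Lemma 2.2(b) then gives $\gamma=O_*(\rho)$. It remains to bound $\nu_0=\nu(w_0)$.

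Let $|b|\le h\le1$. The constants $K$ below do not depend on $h$. Put

$$\Gamma(b)=\gamma(P_b)+\int_0^1\gamma(P_{tb})\,dt,\qquad\Lambda^2=\nu_0^2+\Gamma(b).$$

By (3), (5) and Gronwall's inequality, $\nu+|\Delta|\le K\Lambda$ along the segment from $w_0$ to $P_b$. Integrating (3) and (5) gives $|\Delta|+|V_{xy}-V_{xy}(w_0)|\le Kh\Lambda$ on this segment. Integrating (3) once more gives

$$\Delta_y(b)=\sum_ub_uV_{yu}(w_0)+O(Kh^2\Lambda).$$

Substituting into (4), we obtain

$$\partial_y\partial_ze_x(b)=-\sum_ub_uQ_{xyzu}+O\big(Kh^2\nu_0^2+K\Gamma(b)\big),\tag{8}$$

where $Q_{xyzu}=\langle V_{xy},V_{zu}\rangle+\langle V_{xz},V_{yu}\rangle$ is evaluated at $w_0$.

Fix smooth functions $\vartheta_u$, compactly supported in the open unit ball of $\mathbb R^S$, with $\int\vartheta_u(b)\,b_{u'}\,db=1_{u=u'}$. Multiply (8) by $h^{-|S|-1}\vartheta_u(b/h)$ and integrate by parts twice. This gives

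$$|Q_{xyzu}|\le Kh\nu_0^2+K_h\int_{|b|\le h}\big(|e_x(b)|+\Gamma(b)\big)\,db.\tag{9}$$

Now $Q_{xxxx}=2|V_{xx}|^2$ and $Q_{xxyy}=\langle V_{xx},V_{yy}\rangle+|V_{xy}|^2$. Hence $\nu_0^2\le\frac32|S|^2\max|Q|$. For a small fixed $h$, the first term on the right of (9) can therefore be absorbed.

For small $h$, the map $w_0\mapsto P_b$ also agrees on $A^R$ with a short step, and sends $A^R$ into $A^{R+1}$. By Lemma 2.1 and condition 2, the integral in (9) has $L^p$ norm $O(\rho)$ on $A^R$. Thus $\nu^2=O_*(\rho)$, which proves condition 1.

### B.5 The Converse from Outputs Alone

A single step on the linear cost $-\langle b,\cdot\rangle$ is a run of budget $|b|$ with error $e(b)$. Hence $\sup_{|b|\le1}|e_x(b)|\le K\mathcal E(S,1)$ on $A^R$.

For $k\ge3$, the Landau–Kolmogorov inequality on $[-1,1]$ states that

$$\|\psi''\|_\infty\le c_k\big(\|\psi\|_\infty+\|\psi\|_\infty^{1-2/k}\|\psi^{(k)}\|_\infty^{2/k}\big).$$

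Apply it to $\psi(t)=e_x(tb/|b|)$. This gives $|e_x(b)|/|b|^2\le K\mathcal E(S,1)^{1-2/k}$. Choosing $k\ge2/\epsilon$ yields condition 2 with $m^{1-\epsilon}$. The fourth example of Section 3.3.3 excludes $\epsilon=0$. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 One Correlation Controls the Hessian

We prove that 1 implies 2. Fix $x$ and drop the subscripts, so that $V=HX$ and the field $C=\langle X,V\rangle$ is null. Write $\partial_Y$ for the derivative along a vector field $Y$. Write $\Phi\equiv\Phi'$ if $\Phi-\Phi'$ is null. By Lemma 2.2(a), such relations may be differentiated along tame fields.

*Step 1: $V$ is null.* The matrix $G=\nabla V=\frac12\nabla^2|X|^2$ is symmetric, and

$$\partial_XH=G-H^2,\qquad\partial_XV=GX=\nabla C-HV\equiv-HV.\tag{10}$$

Put $\sigma=|V|^2$. Then $\partial_X\sigma\equiv-2\langle V,HV\rangle$. Differentiating again,

$$\partial_X\partial_X\sigma\equiv4|HV|^2-2\langle V,(G-H^2)V\rangle=6|HV|^2-\partial_V\sigma.$$

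Let $q=1+|X|^2$. All real powers of $q$ are tame. We have $\partial_Xq=2C\equiv0$ and $\partial_Vq=2\sigma$. For $\zeta=\sigma/q^2$ it follows that

$$q^{-1}(\partial_X\partial_X+\partial_V)\zeta\equiv6q^{-3}|HV|^2-4\zeta^2.$$

Since $\sigma=\langle HV,X\rangle\le|HV|\sqrt q$, the right side is at least $2\zeta^2$. Since $\partial_XX=V$, the left side equals $\nabla^2\zeta(Y,Y)+\langle W,\nabla\zeta\rangle$ with $Y=X/\sqrt q$ and $W=2V/q$. These fields satisfy $|Y|\le1$ and $|W|=2\sqrt\zeta$. By Lemma 2.3, $\zeta$ is null. Hence $V$ is null, and so is $G$ by Lemma 2.2(a).

*Step 2: the Hessian vanishes.* Fix $B$ and consider the line $P_t=w_0+tg$, $|t|\le B$. By Lemma B.1 with $S=\{x\}$, both $V$ and $G$ tend to zero uniformly on this line. By (3) and Gronwall's inequality, so does $\Delta$. Writing $H(t)=H(P_t)$, equation (10) gives

$$H'(t)=-H(t)^2+o_P(1)$$

uniformly in $t$. The matrix $M(t)=H(t)(I+tH(0))-H(0)$ therefore satisfies $M(0)=0$ and $M'=-HM+o_P(1)$. Thus $\sup_{|t|\le B}\|M(t)\|\to0$.

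Suppose that $H(0)$ has a unit eigenvector $u$ whose eigenvalue satisfies $|\lambda|\ge1/B$. Then $M(-1/\lambda)u=-\lambda u$, so the supremum is at least $1/B$. Hence $\mathbb P(\|H(w_0)\|\ge1/B)\to0$ for every $B$.

### C.2 The Hessian Controls All Derivatives

We prove that 2 implies 3 and 5. Under condition 2, all the fields $V_{xy}$ and $C_{xyz}$ are null. Lemma 2.2(c) and Appendix B.3 give $Z(B')\to0$ for every $B'$, together with $\mathcal E\to0$ and $\mathcal D_1\to0$.

Fix $x$ and write $H=H_x$. The field $H^2$ is null, because $|H^2|\le\|H\|\,|H|$. By Lemmas 2.2(a) and B.1, each derivative of $H^2$ tends to zero uniformly on $\{P_b:|b|\le B'\}$.

For a constant unit vector $u$, the Leibniz rule gives

$$\partial_u^{2j}(H^2)=\sum_{i=0}^{2j}\binom{2j}i(\partial_u^iH)(\partial_u^{2j-i}H).$$

The middle term is a positive integer times the square of a symmetric matrix. On the same set, uniformly in $u$, we therefore have

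$$\|\partial_u^jH\|^2\le|\nabla^{2j}(H^2)|+O_P(1)\sum_{i<j}\|\partial_u^iH\|.$$

Induction on $j$, followed by polarization, gives

$$\sup_{|b|\le B'}\|\nabla^kf_x(P_b)\|\to0\qquad(k\ge2).$$

Taking $b=0$ proves condition 3. By Lemma B.2, outside an event of arbitrarily small probability, all iterates lie within $o_P(1)$ of such a set of points $P_b$. Tameness then gives $\mathcal D_k\to0$ for $k\ge2$, which completes condition 5.

### C.3 The Remaining Implications

Condition 3 contains 1, and condition 5 contains 4.

*4 implies 1.* With $S=\{x\}$, the error in condition 4 is $e_x(\hat y-f_x(w_0))$. As a function of $\hat y$, it has Lipschitz constant $O_P(1)$ on compact intervals, so it tends to zero uniformly on them. Since $f_x(w_0)=O_P(1)$, it follows that $e_x(b)\to0$ for every fixed $b$. For $0<b\le1$, Taylor's formula gives

$$|C_{xxx}(w_0)|\le2|e_x(b)|/b^2+b\,O_P(1),$$

where the $O_P(1)$ factor does not depend on $b$. Let $n\to\infty$ and then $b\to0$.

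*6 implies 1.* The numbers $c_n(x)$ are bounded, so $|X_x|^2-c_n(x)$ is null. By Lemma 2.2(a) its gradient $2V_{xx}$ is null, and therefore so is $C_{xxx}$.

*2 implies 6 under a Poincaré inequality.* Suppose that $\operatorname{Var}\psi\le c_P\mathbb E|\nabla\psi|^2$ for all compactly supported Lipschitz functions $\psi$. Let $\phi=|X_x|^2$, whose gradient is null, and let $c_n$ be a median of $\phi(w_0)$. Fix $\tau>0$. Choose $A$ with $\nabla\phi$ bounded on $A^2$, let $\chi$ be a cutoff for $A$, and put

$$\psi=\chi\min\{1,(\phi-c_n)_+/\tau\}.$$

This function vanishes with probability at least $1/2$, so $\mathbb E\psi^2\le2\operatorname{Var}\psi$. Since $\nabla\chi=0$ on $A$,

$$\mathbb E\psi^2\le4c_P\big(\tau^{-2}\mathbb E[\chi^2|\nabla\phi|^2]+\delta\big)=4c_P\delta+o(1).$$

Thus $\limsup\mathbb P(\phi\ge c_n+\tau)\le(1+4c_P)\delta$, and $\delta$ is arbitrary. The lower tail is treated in the same way. ∎

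## Appendix D: Proofs for Section 4

**Proof of Corollary 4.1.** (a) We use Theorem 2.2 of Chatterjee (2009). For a $C^2$ function $f$ of a standard Gaussian vector, with finite fourth moment and variance $\sigma^2>0$, it states that

$$d_{TV}\big(f,\mathcal N(\mathbb Ef,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}.$$

Apply this to a fixed linear combination of the $f_x$, along a subsequence on which its mean and variance converge. The last factor tends to zero, by condition 2 and uniform integrability. If the variance has a positive limit, the limit law is therefore Gaussian. Otherwise it is a point mass. The Cramér–Wold theorem completes the proof.

(b) For $f$ in the $q$-th chaos and $k\le q$, we have $\mathbb E|\nabla^kf|^2=\frac{q!}{(q-k)!}\mathbb Ef^2$. Higher derivatives vanish, so Taylor's formula gives tameness. Lemma 5.2.4 of Nourdin and Peccati (2012) gives

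$$\frac3{q(q-1)}\operatorname{Var}|\nabla f|^2\le\mathbb Ef^4-3(\mathbb Ef^2)^2\le\frac3q\operatorname{Var}|\nabla f|^2.$$

By hypercontractivity, $|\nabla f|^2$ is bounded in $L^4$. Its variance therefore tends to zero exactly when condition 6 holds. ∎

**Proof of Proposition 4.2.** The initial law is Gaussian with covariance at least $I$, so Assumption 2.1 holds with $\kappa=1$.

*Tameness.* For a map $\Psi:E\to E'$ between Euclidean spaces, put $[\Psi]_k=\sup_{|a|=1}|\nabla^k\langle a,\Psi\rangle|$. This is the operator norm of $\nabla^k\Psi:E^{\otimes k}\to E'$. Operator norms multiply under tensor products, so Faà di Bruno's formula gives

$$[\Psi\circ\Phi]_k\le\sum_\pi[\Psi]_{|\pi|}\prod_{I\in\pi}[\Phi]_{|I|},$$

where $\pi$ ranges over the partitions of $\{1,\dots,k\}$. These seminorms are also subadditive under concatenation of maps.

With probability tending to one, every square weight matrix has norm at most $3\sqrt n$ throughout a given ball about $w_0$. By induction, every node has norm $O(\sqrt n)$ there. Each operation then has bounded seminorms of all orders $k\ge1$:

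- The first operation is linear, with norm at most $|x|$.
- The map $(W,\alpha)\mapsto W\alpha/\sqrt n$ has $[\cdot]_1\le(\|W\|+|\alpha|)/\sqrt n$ and $[\cdot]_2=\sqrt2$, and its higher derivatives vanish. The same holds for the transposed map and for the output map.
- For the coordinatewise operation, $|\nabla^k\langle a,\phi\rangle|^2=\sum_ia_i^2|\nabla^k\phi_i|^2$.

Hence all nodes and the output have bounded seminorms on the ball. For the scalar output, $[f_x]_k=|\nabla^kf_x|$. Finally, $f_x(w_0)$ is conditionally a centered Gaussian with variance $|\alpha|^2/n=O_P(1)$. This proves tameness.

*The correlation.* Let $\alpha$ be the node read by the output, and let $J=\nabla\alpha$. The gradient of $f_x$ is $(\alpha,J^\top v)/\sqrt n$, so

$$C_{xxx}=n^{-3/2}\Big(2\langle JJ^\top\alpha,v\rangle+\sum_{i,j,k}Q_{ijk}v_iv_jv_k\Big),\qquad Q_{ijk}=(J\,\nabla^2\alpha_i\,J^\top)_{jk}.$$

Condition on all parameters other than $v$. The linear term in the bracket has variance $O_P(n)$. Also $|Q|^2\le n[\alpha]_1^4[\alpha]_2^2=O_P(n)$.

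By Wick's formula, the second moment of the cubic term is a sum over 15 pairings. Each pairing is either an inner product of $Q$ with a permutation of itself, or an inner product of two partial traces of $Q$. In both cases its absolute value is at most $n|Q|^2=O_P(n^2)$. Therefore $C_{xxx}=O_P(n^{-1/2})$. ∎

## Appendix E: Limitations

1. The hypothesis function must be smooth, so ReLU networks are not covered.
2. The set $S$ and the budget $B$ are fixed as $n\to\infty$. The number of steps is unrestricted, but the sum of the normalized learning rates is bounded.
3. The convergence in Theorem 3.1 holds at each derivative order. We do not claim that it is uniform over all orders.
4. The converse directions in Theorem 3.2 use one step on a batch of inputs. Theorem 3.1 needs only single-input steps.
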